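# Cumulative Tracking under Per-Round Server Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In every round, a service platform assigns one task from each of $M$ customers to one of $J$ servers, guided by fractional targets that a learning algorithm keeps revising. We ask how closely the assignments can follow the accumulated targets when server capacities must hold in each round. We give a deterministic polynomial-time online rule that keeps every customer within $O(J^4\log(JM))$ tasks of its targets, for every horizon and every target sequence. For fixed $J$, the optimal discrepancy is therefore $\Theta(\log M)$, whereas the bound available from switch scheduling is polynomial in $M$. A polynomial dependence on $J$ is unavoidable: some targets force discrepancy $\Omega(J^{1/5}/\log^3J)$ even when they are known in advance. Finally, we determine the exact optimum among rules that use only pairs recommended by the current target. For fixed $J$ it has order $M^{J-1}$.

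**Keywords:** resource allocation, cumulative tracking, online rounding, discrepancy

## 1 Introduction

Service platforms often plan with linear programs and execute with indivisible tasks. Wang and You study this division of labor for a panel of customers who share servers with unknown rewards. Their customer-level LP is solved again in every round, and its optimizer can keep jumping even after the reward estimates settle. They find that cumulative tracking (CT) handles these jumps well. Under CT, each customer visits the server at which its assignment count lags furthest behind its accumulated target.

Their model enforces capacity over a whole batch, yet each LP solution respects capacity *within its own round*. Execution loses this property. Customers with identical targets make identical choices, so CT can send the entire panel to one server at once. That is unacceptable when capacity consists of machines or staff on duty and cannot be stored.

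We ask what it costs to keep the property. The difficulty is that customers can no longer be tracked separately. Correcting one customer's lag displaces a second customer, who may displace a third, and the targets can react to all of these moves.

### 1.1 Main contributions

First, we introduce *reserve tracking*, which respects every capacity in every round and has discrepancy $O(J^4\log(JM))$ (Theorem 1). The logarithmic dependence on $M$ is optimal (Proposition 1). To our knowledge, this is the first horizon-free bound for arbitrary moving targets that is sublinear in $M$ when $J\ge3$.

Second, we show that per-round capacities raise the dependence on $J$ from logarithmic to polynomial (Theorem 2). The hard target sequence is periodic and can be announced in advance. In particular, there are sequences of $J\times J$ doubly stochastic matrices that no sequence of permutation matrices follows with entrywise prefix error $o(J^{1/5}/\log^3J)$. The largest earlier entrywise lower bound we know of is logarithmic.

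Third, we find the exact optimal discrepancy among rules that stay in the support of the current target, when total capacity equals demand (Theorem 3). With three servers it is $(M-1)^2$. A rule with logarithmic discrepancy must therefore sometimes use a pair to which the current LP gives no weight.

### 1.2 Related work

**Tracking and cup games.** With one customer, our problem is chairman assignment. The discrepancy is below one offline (Tijdeman, 1980) and of order $\log J$ online (Adler et al., 2003; Coppersmith et al., 2011; Degenne et al., 2020). The case $J=2$ is a two-sided version of the multi-processor cup game, for which Kuszmaul (2020) proves a logarithmic bound. His analysis ranks all cups in a single order, which is unavailable with three servers. Proposition 1 uses his lower-bound construction.

**Switch scheduling.** With $M=J$ and unit capacities, we obtain the problem of tracking a fluid schedule in a crossbar switch (Tabatabaee et al., 2001). Rosenblum et al. (2006) bound the backlog per port by $(M+1)^2/4$ without speedup. Splitting servers into unit ports gives an $O(M^2)$ bound for our problem when capacity equals demand. Our main account plays the role of their buffer. The reserve accounts are what remove the polynomial dependence on $M$.

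**Balancing games and discrepancy.** Linear bounds for support-respecting rules are known for carpooling (Coppersmith et al., 2011) and online apportionment (Cembrano et al., 2025). Theorem 3 combines the cycle moves of dependent rounding (Gandhi et al., 2006) with the zonotope view of balancing games due to Bárány (1979).

Theorem 2 uses the volume method of Lovász et al. (1986) and the trace method of Chazelle and Lvov (2001). Bodwin et al. (2024) showed that systems of shortest paths can have polynomial discrepancy, and our paths are digital lines of the kind studied by Christ et al. (2012). Our addition is a network that forces a scheduler, free to choose any assignment, to follow those paths.

### 1.3 Organization

Section 2 defines the problem. Section 3 presents reserve tracking, and Section 4 gives the limits of tracking. Section 5 concludes. The longer proofs are in the appendices.

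## 2 Model and Discrepancy Benchmark

There are $M$ customers and $J\ge2$ servers. Server $j$ can process $k_j\in[M]$ tasks per round, and $\sum_jk_j\ge M$. The capacities are *balanced* if $\sum_jk_j=M$. A *target* is an element of

$$\mathcal P=\Big\{p\in\mathbb R_+^{M\times J}:\ \sum_jp(m,j)=1\ \ \forall m,\quad \sum_mp(m,j)\le k_j\ \ \forall j\Big\}.$$

For $k_j=\mu_jM$, this is the feasible set of the customer-level LP of Wang and You. An *assignment* is an integral element of $\mathcal P$.

In round $n$, an online rule observes a target $p^n$ and chooses an assignment $A^n$. Its error matrix is

$$E^n=\sum_{s=1}^n(p^s-A^s).$$

The *discrepancy* of the rule is the supremum of $\|E^n\|_\infty=\max_{m,j}|E^n(m,j)|$ over all $n$ and all target sequences. Let $D^*$ be its infimum over deterministic online rules. Guarantees of this kind also hold when the targets depend on earlier assignments and rewards.

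**Proposition 1.** *Let $M_1=M-\min_jk_j+1$. Then $D^*\ge\frac12\sum_{i=2}^{M_1}1/i$.*

*Proof.* Suppose $k_1$ is smallest. Give $k_1-1$ *anchor* customers target one on server 1 in every round. An episode starts with the other $M_1$ customers active. In each round, divide the last unit of server 1 equally among the active customers, and spread all remaining mass over the other servers in proportion to capacity. Then deactivate one active customer, choosing one assigned to server 1 if possible. Restart when one active customer remains.

Whenever an anchor misses server 1, its error there increases permanently by one. A rule with finite discrepancy therefore has an episode with no such miss. In that episode the surviving customer never visits server 1, so its error there increases by $\sum_{i=2}^{M_1}1/i$. ∎

## 3 Tracking with Reserve Accounts

We may assume that capacities are balanced. Otherwise, add $\sum_jk_j-M$ dummy customers and divide the unused capacity of each target equally among them. The enlarged panel has at most $JM$ customers, and deleting the dummies from an assignment preserves feasibility.

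### 3.1 Accounts

For $b\in\mathbb R_+^J$ with $\sum_jb_j=M$, let $\mathcal P(b)$ be the nonempty set of nonnegative matrices with unit row sums and column sums $b$. Thus $\mathcal P=\mathcal P(k)$. Put $\Lambda=\lceil\log_2(2JM)\rceil$.

The rule stores its error, plus a fixed offset, in virtual accounts. Account $t$ holds a matrix in $\alpha_t\mathcal P(b_t)$.

- The *main account* $t=0$ has loads $b_0=k$ and weight $\alpha_0=W=2J^4\Lambda$.
- There is a *reserve account* $t=(l,i,\tau)$ for each ordered pair of distinct servers $l,i$ and each $\tau\in2^{\mathbb Z}\cap(1/(4J),\,k_l/2]$. It has loads $b_t=k+\tau(e_i-e_l)$ and weight $\alpha_t=\alpha=4J^2$.

Let $\mathcal T$ be the set of reserve accounts. Then $|\mathcal T|\le J(J-1)\Lambda$, so $|\mathcal T|+1\le J^2\Lambda$. Between rounds, the state lies in the Minkowski sum

$$\mathcal K=(W-1)\mathcal P(k)+\alpha\sum_{t\in\mathcal T}\mathcal P(b_t).$$

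Call an entry *thin* if it lies strictly between zero and one. Thin entries obstruct execution because they hold mass that cannot pay for a task. Account $(l,i,\tau)$ absorbs thin entries at server $i$ from a group of customers whose total share of server $l$ is of order $\tau$.

**Lemma 1.** *Every $y\in\mathcal K+\mathcal P$ can be written as $y=Y_0+\sum_{t\in\mathcal T}Y_t$, where $Y_t\in\alpha_t\mathcal P(b_t)$ for every account and $Y_0$ has at most $J^4\Lambda$ thin entries.*

**Lemma 2.** *If $Y_0\in W\mathcal P$ has fewer than $W$ thin entries, then some assignment $A$ satisfies $A\le Y_0$ entrywise.*

### 3.2 The online rule

**Algorithm 1** Reserve tracking (RT)

1. Choose any $x^0\in\mathcal K$.
2. For $n=1,2,\dots$:
   - Observe $p^n$ and decompose $y=x^{n-1}+p^n$ as in Lemma 1.
   - Execute an assignment $A^n\le Y_0$.
   - Set $x^n=y-A^n$.

**Theorem 1.** *For every capacity vector and every target sequence, RT is well defined and satisfies*

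$$\|E^n\|_\infty\le\max_m\frac12\sum_j|E^n(m,j)|\le D_{\rm RT}:=6J^4\lceil\log_2(2J^2M)\rceil$$

*for all $n$. Hence, for fixed $J$, we have $D^*=\Theta(\log M)$ whenever $\min_jk_j\le M/2$. This includes all balanced capacity vectors.*

The proofs are in Appendix A, which also shows that each round can be computed in polynomial time. The main step is Lemma 1. We put prices on the account loads and show that, at any prices, all thin entries of the main account can be removed without losing total value. Convexity then restores the exact loads at the cost of a few exceptional customers.

**Corollary 1.** *Let any learning algorithm supply the targets to RT, and let $r_j(m)\in[0,1]$ be the mean rewards. On every sample path, server $j$ receives at most $k_j$ tasks per round, and for every $m$ and $n$,*

$$\Big|\sum_{s\le n}\sum_jr_j(m)\big(p^s(m,j)-A^s(m,j)\big)\Big|\le D_{\rm RT}.$$

Indeed, each row of $E^n$ sums to zero, so its positive and negative parts each have mass at most $D_{\rm RT}$. Batch capacities $Nk_j$ are respected automatically, and no repair step is needed.

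## 4 Limits of Tracking

### 4.1 Dependence on the number of servers

Without per-round capacities, CT has discrepancy $O(\log J)$. With them, this is impossible even offline. Let $J_0$ be the largest number of servers whose capacities sum to at most $M$. For balanced capacities, $J_0=J$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $J_0\ge128$, there is a periodic target sequence such that every sequence of assignments satisfies*

$$\max_{n\le2MJ^4}\|E^n\|_\infty\ge c\,\frac{J_0^{1/5}}{\log^3J_0}.$$

The proof, in Appendix B, encodes assignments as paths through many copies of a grid. All copies share one entrance chain and one exit chain. Bounded errors on these chains limit the total number of departures from the target paths, regardless of the number of copies. Some copy therefore sees few departures, and a volume argument gives a large error there.

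### 4.2 Rules that respect the support

A rule is *support-respecting* if $A^n(m,j)=1$ implies $p^n(m,j)>0$. Any rule that writes $p^n$ as a mixture of assignments and executes one of them has this property, however it makes the choice.

**Theorem 3.** *For balanced capacities, the smallest discrepancy of a deterministic support-respecting online rule is exactly*

$$\frac12\sum_{\ell=1}^{J-1}\frac{(M-1)!}{(M-1-\ell)!}\,\frac{(J-1)!}{(J-1-\ell)!}.$$

*For fixed $J$, this is asymptotic to $\frac12(J-1)!\,M^{J-1}$.*

The sum counts the cycles through a given edge of the complete customer–server graph. Appendix C shows that each such cycle adds exactly one unit to the unavoidable range of that edge's error.

## 5 Conclusion

Per-round feasibility is compatible with accurate cumulative tracking of a large panel. Its cost is logarithmic in the number of customers and polynomial in the number of servers, and attaining it requires leaving the support of the current target.

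We have not determined the optimal exponent of $J$. The constants in RT are also large, so it improves on a plain buffer only when $M$ is much larger than $J$. It remains open whether the two costs separate, that is, whether $D^*=O(\log M)+J^{O(1)}$.

## References

M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. *SPAA*, 2003.

I. Bárány. On a class of balancing games. *J. Combin. Theory Ser. A*, 26:115–126, 1979.

G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. *ICALP*, 2024.

R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20, 2002.

J. Cembrano, J. Correa, S. M. Griesbach, and V. Verdugo. Online proportional apportionment. arXiv:2510.14752, 2025.

B. Chazelle and A. Lvov. A trace bound for the hereditary discrepancy. *Discrete Comput. Geom.*, 26, 2001.

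T. Christ, D. Pálvölgyi, and M. Stojaković. Consistent digital line segments. *Discrete Comput. Geom.*, 47, 2012.

D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser, and C. W. Wu. The optimality of the online greedy algorithm in carpool and chairman assignment problems. *ACM Trans. Algorithms*, 7, 2011.

R. Degenne, H. Shao, and W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53, 2006.

W. Kuszmaul. Achieving optimal backlog in the vanilla multi-processor cup game. *SODA*, 2020.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7, 1986.

M. Rosenblum, C. Caramanis, M. X. Goemans, and V. Tarokh. Approximating fluid schedules in crossbar packet-switches and Banyan networks. *IEEE/ACM Trans. Networking*, 14, 2006.

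R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

V. Tabatabaee, L. Georgiadis, and L. Tassiulas. QoS provisioning and tracking fluid policies in input queueing switches. *IEEE/ACM Trans. Networking*, 9, 2001.

R. Tijdeman. The chairman assignment problem. *Discrete Math.*, 32, 1980.

Z. Wang and W. You. A multi-armed bandit approach to online resource allocation for service platforms. Preprint.

## Appendix

## A Proofs for Reserve Tracking

### A.1 Removing thin entries at fixed prices

Fix $y\in\mathcal K+\mathcal P$. By convexity, $y=\sum_t\alpha_tq_t$ with $q_t\in\mathcal P(b_t)$, where $t$ ranges over $\{0\}\cup\mathcal T$. We will use $W\ge8J^3$ and $\alpha\ge8J$.

A *split* for customer $m$ is a nonnegative array $z(t,j)$ such that

$$\sum_jz(t,j)=\alpha_t,\qquad\sum_tz(t,j)=y(m,j).$$

It is *clean* if no entry $z(0,j)$ is thin. The arrays $\bar z_m(t,j)=\alpha_tq_t(m,j)$ are splits. Their sum over $m$ is the array $\beta(t,j)=\alpha_tb_{t,j}$.

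**Lemma 3.** *For every real array $\pi(t,j)$, there are clean splits $z_1,\dots,z_M$ with $\sum_m\langle\pi,z_m\rangle\ge\langle\pi,\beta\rangle$.*

*Proof.* Let $\hat z_m$ be a vertex maximizing $\langle\pi,\cdot\rangle$ over the splits of customer $m$. LP duality gives numbers $u(m,j)$ and $v(m,t)$ such that the reduced costs

$$g_t(m,j)=u(m,j)+v(m,t)-\pi(t,j)$$

are nonnegative and vanish wherever $\hat z_m(t,j)>0$. Define the *cost* of a split $z$ of customer $m$ as

$$\sum_{t,j}g_t(m,j)z(t,j)=\langle\pi,\hat z_m-z\rangle.$$

With $\gamma_t=\langle g_t,q_t\rangle\ge0$, the splits $\bar z_m$ have total cost

$$\Gamma=W\gamma_0+\alpha\sum_{t\in\mathcal T}\gamma_t.$$

It suffices to find clean splits of total cost at most $\Gamma$. For each $m$ and $t$, choose a server $l_t(m)$ with $q_t(m,l_t(m))\ge1/J$.

**Step 1: Halve the cost.** Put $z'_m=(\bar z_m+\hat z_m)/2$. These splits have total cost $\Gamma/2$, and $z'_m(t,l_t(m))\ge\alpha_t/(2J)$.

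**Step 2: Remove thin entries with positive reduced cost.** The array $\hat z_m-z'_m$ has zero row and column sums. By flow decomposition, it is a positive combination of alternating $\pm1$ arrays on simple cycles of the account–server graph, each agreeing with it in sign.

Suppose $z'_m(0,j)$ is thin and $g_0(m,j)>0$. Then $\hat z_m(0,j)=0$, so the cycles through $(0,j)$ have total weight $z'_m(0,j)<1$. Add all these weighted cycles to $z'_m$, for every such $j$, and call the result $z''_m$. A simple cycle decreases at most one entry of the main account, so no cycle is added twice.

The array $z''_m$ lies entrywise between $z'_m$ and $\hat z_m$, and is a split. Entries increase only where $\hat z_m>0$, so the cost does not increase. A main-account entry with positive reduced cost has become zero if it was thin, and is otherwise unchanged. Consequently,

$$z''_m(0,i)\text{ is thin}\quad\Longrightarrow\quad g_0(m,i)=0.\tag{1}$$

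The added cycles have total weight at most $J$. Therefore

$$z''_m(0,l_0(m))\ge4J^2-J\ge J+1,\qquad z''_m(t,l_t(m))\ge J\quad(t\in\mathcal T).\tag{2}$$

**Step 3: Exchange with the reserves.** For $l\ne i$, let

$$U_{l,i}=\{m:\ l_0(m)=l\text{ and }z''_m(0,i)\text{ is thin}\}.$$

By (2), these sets account for all remaining thin entries of the main account. If $U_{l,i}$ is nonempty, then

$$s=\sum_{m\in U_{l,i}}q_0(m,l)\in[1/J,\,k_l].$$

Let $\tau$ be the power of two in $(s/4,s/2]$. Then $t=(l,i,\tau)$ is a reserve account.

For each $m\in U_{l,i}$, write $\zeta=z''_m(0,i)$ and make the following exchange. The main account gives account $t$ mass $\zeta$ at server $i$ and mass $1-\zeta$ at server $l$. It receives one unit at server $l_t(m)$.

Make these exchanges for all pairs $(l,i)$. Each customer makes at most $J-1$ exchanges, with distinct reserves. By (2), all entries stay nonnegative and the main entry at $l_0(m)$ stays at least one. Each thin main entry becomes a nonnegative integer, and each remaining main entry increases by a nonnegative integer. The resulting splits are therefore clean.

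**Step 4: Bound the cost of the exchanges.** Fix a nonempty $U_{l,i}$ and its account $t$. Its exchanges increase the cost by at most

$$\sum_{m\in U_{l,i}}\big[g_t(m,i)+g_t(m,l)+g_0(m,l_t(m))\big].\tag{3}$$

Construct $\tilde q$ from $q_0$ by moving the fraction $\tau/s\in(1/4,1/2]$ of entry $(m,l)$ to entry $(m,i)$, for every $m\in U_{l,i}$. Then $\tilde q\in\mathcal P(b_t)$, and (1) gives $\langle g_0,\tilde q\rangle\le\gamma_0$.

The matrix $g_t-g_0$ is a function of $m$ plus a function of $j$. Since $\tilde q$ and $q_t$ have the same row and column sums, $\langle g_t-g_0,\tilde q-q_t\rangle=0$. Hence

$$\langle g_t,\tilde q\rangle+\langle g_0,q_t\rangle=\gamma_t+\langle g_0,\tilde q\rangle\le\gamma_t+\gamma_0.\tag{4}$$

For $m\in U_{l,i}$, each of $\tilde q(m,i)$, $\tilde q(m,l)$ and $q_t(m,l_t(m))$ is at least $1/(4J)$. All terms on the left of (4) are nonnegative, so (3) is at most $4J(\gamma_0+\gamma_t)$.

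Different pairs use different reserves. The total increase in cost is therefore at most

$$4J^3\gamma_0+4J\sum_{t\in\mathcal T}\gamma_t\le\Gamma/2.$$

Together with Steps 1 and 2, this bounds the final cost by $\Gamma$. ∎

### A.2 Proofs of the main statements

*Proof of Lemma 1.* Let $Z_m$ be the compact set of clean splits of customer $m$. Lemma 3 and the separating hyperplane theorem give $\beta\in\sum_m\operatorname{conv}Z_m$.

The Shapley–Folkman lemma (Starr, 1969) states that, for sets $Z_m\subset\mathbb R^d$, every point of $\sum_m\operatorname{conv}Z_m$ is a sum of points $z_m\in\operatorname{conv}Z_m$ with $z_m\in Z_m$ for all but at most $d$ indices. Apply it to $\beta$, with $d=J(|\mathcal T|+1)\le J^3\Lambda$.

Each $z_m$ is a split. Set $Y_t(m,j)=z_m(t,j)$. Then $\sum_tY_t=y$ and $Y_t\in\alpha_t\mathcal P(b_t)$. At most $d$ rows of $Y_0$ contain a thin entry, so there are at most $J^4\Lambda$ such entries. ∎

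*Proof of Lemma 2.* Join $m$ to $j$ when $Y_0(m,j)\ge1$. If this graph supports no assignment, Hall's theorem gives a customer set $U$ whose neighborhood $S$ satisfies $\sum_{j\in S}k_j\le|U|-1$. Then

$$\sum_{m\in U}\sum_{j\notin S}Y_0(m,j)\ge W|U|-W\sum_{j\in S}k_j\ge W.$$

Every nonzero term on the left is thin, and there are fewer than $W$ of them. This is a contradiction. ∎

*Proof of Theorem 1.* If $x^{n-1}\in\mathcal K$, Lemmas 1 and 2 provide $A^n$. Since $Y_0-A^n\in(W-1)\mathcal P$, we have $x^n\in\mathcal K$.

Every matrix in $\mathcal K$ is nonnegative and has row sums $W-1+\alpha|\mathcal T|\le6J^4\Lambda$. The bound follows from $E^n=x^n-x^0$, after replacing $M$ by $JM$ to allow for dummies. Proposition 1 gives the matching order in $M$. ∎

### A.3 Computation

For rational $y$, one round takes time polynomial in $M$, $J$ and the encoding length of $y$. We use the decomposition method of Carr and Vempala (2002).

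Compute the $q_t$ from $y$ by linear programming, and let $\Delta$ be a common denominator of their entries. For every rational $\pi$, the proof of Lemma 3 constructs in polynomial time clean splits with entries in $(2\Delta)^{-1}\mathbb Z$. It is thus a separation oracle for the infeasible system

$$\Big\langle\pi,\ \beta-\sum_mz_m\Big\rangle\ge1\quad\text{for all tuples }(z_m)\text{ of such splits}.$$

The ellipsoid method finds an infeasible subsystem of polynomial size. By Farkas' lemma, $\beta$ is a convex combination of the corresponding sums.

Now give each customer its own convex weights on its generated splits, subject to the total being $\beta$. This feasible LP has $M+d$ equations, so a basic solution mixes splits for at most $d$ customers. A maximum flow then gives $A^n$.

## B Proof of Theorem 2

Let $L\ge4$ be the largest power of four with $4L^{5/2}\le J_0$. Define

$$\kappa=1+8\sum_{i=1}^L\frac1i,\qquad d=\Big\lceil\frac{L^2}{4\kappa}\Big\rceil,\qquad D=\frac{2^{-14}\sqrt L}{\kappa^3}.$$

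Since $L=\Theta(J_0^{2/5})$ and $\kappa=\Theta(\log J_0)$, it suffices to force an error larger than $D$.

### B.1 A family of grid paths

Consider the grid $\{0,\dots,L\}\times[2L]$. A *path* has an initial height $b\in[L]$ and steps $\delta\in\{0,1\}^L$. In layer $x$, it visits height $b+\delta_1+\dots+\delta_x$.

Let $\theta$ be the permutation of $[L]$ for which $\theta(x)-1$ is the reversal of the $\log_2L$ binary digits of $x-1$. For $a,b\in[L]$, *line* $(a,b)$ is the path with initial height $b$ and steps $\delta_x=\mathbb 1\{\theta(x)\le a\}$. Let $B$ be the vertex–line incidence matrix. It has $L^2$ columns and at most $4L^2$ rows.

**Lemma 4.** *Some $d\times d$ submatrix $B'$ satisfies $|\det B'|\ge(\sqrt L/(31\kappa))^d$.*

*Proof.* Consider two lines with parameters $a<a'$, and put $h=a'-a$. Their height difference is monotone in $x$ and changes at the steps with $\theta(x)-1\in\{a,\dots,a'-1\}$. This set contains an aligned dyadic block of size $2^i>h/4$. Under digit reversal, the block becomes a full residue class modulo $L/2^i$. The two lines therefore share at most $L/2^i\le4L/h$ vertices.

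Lines with the same first parameter are disjoint. So the overlaps of a given line with all lines of parameter $a'$ sum to at most $L+1$, and their squares sum to at most $4(L+1)^2/h$. For $G=B^\top B$, this gives

$$\operatorname{tr}G=L^2(L+1),\qquad\operatorname{tr}G^2\le\kappa L^2(L+1)^2.$$

The eigenvalues of $G$ that are at least $(L+1)/2$ contribute at least half its trace. By Cauchy–Schwarz, there are at least $d$ of them. By Cauchy–Binet, the squared $d\times d$ minors of $B$ then sum to at least $(L/2)^d$. The number of these minors is at most

$$\binom{L^2}{d}\binom{4L^2}{d}\le(8e\kappa)^{2d}.$$

The claim follows because $8e\sqrt2<31$. ∎

To *flip* a step is to replace $\delta_x$ by $1-\delta_x$. Let $\mathcal Y$ be the set of vertex-visit count vectors obtained by taking a multiset of at most $2d$ lines and flipping at most $d/\kappa$ steps in total.

**Lemma 5.** *There is $\xi\in[0,1]^{L^2}$ with $\sum_{a,b}\xi_{a,b}\le d$ and $\|B\xi-y\|_\infty>2D$ for every $y\in\mathcal Y$.*

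*Proof.* There are at most $\binom{L^2+2d}{2d}\le(3e\kappa)^{2d}$ multisets. Since $\kappa\ge8\ln L$, the flips can be chosen in at most $(2dL+1)^{d/\kappa}\le L^{4d/\kappa}\le e^{d/2}$ ways. Thus $|\mathcal Y|\le(110\kappa^2)^d$.

Restrict these vectors to the rows of $B'$. The cubes of radius $2D$ around them have total volume at most

$$(440\kappa^2D)^d<\big(\sqrt L/(31\kappa)\big)^d.$$

By Lemma 4, they cannot cover $B'[0,1]^d$. Take the preimage of an uncovered point and extend it by zeros. ∎

### B.2 The network and the targets

Build a directed graph from $\sqrt L$ copies of the grid, with arcs from $(x-1,y)$ to $(x,y)$ and, if $y<2L$, to $(x,y+1)$. Add a hub $o$ and two chains,

$$o\to u_1\to\dots\to u_L,\qquad u'_{2L}\to\dots\to u'_1\to o.$$

For every copy, add the arcs $u_b\to(0,b)$ for $b\in[L]$ and $(L,y)\to u'_y$ for $y\in[2L]$.

The graph has at most $4L^{5/2}\le J_0$ vertices. Every directed cycle passes through $o$ and is determined by a copy and a path in it.

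Identify the vertices with distinct servers whose capacities sum to at most $M$. Give each vertex $v$ its own customer, also called $v$. Pin all other customers to servers, within capacity, so that each vertex server has exactly one free slot.

Call an assignment *regular* if it keeps the pinned customers in place and sends each customer $v$ to server $v$ or to an out-neighbor of $v$. A regular assignment permutes the vertices. It is therefore either the identity assignment $A_\varnothing$ or the rotation $A_C$ along a single directed cycle $C$.

One period of the target sequence consists of phases $a=1,\dots,L$, in this order. Phase $a$ has one round for each copy and each $b\in[L]$. The target in that round is

$$\xi_{a,b}A_C+(1-\xi_{a,b})A_\varnothing,$$

where $C$ follows line $(a,b)$ in that copy. A period has $L^{5/2}\le J$ rounds.

### B.3 Few steps can be flipped

Suppose that $\|E^n\|_\infty\le D$ for all $n\le2MJ^4$. For a matrix $X$, define the linear functionals

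$$V_v(X)=\sum_{j\ne v}X(v,j),\qquad R(X)=\sum_yV_{u'_y}(X)-\sum_bV_{u_b}(X).$$

Let $Q(X)$ be the sum of the entries of $X$ on the rising arcs $(x-1,y)\to(x,y+1)$ of all copies, each weighted by $\theta(x)$. Because the rows of $E^n$ sum to zero, $V_v(E^n)=-E^n(v,v)$. Hence

$$|V_v(E^n)|\le D,\qquad|R(E^n)|\le3LD,\qquad|Q(E^n)|\le LJD.\tag{5}$$

For a cycle $C$ with steps $\delta$, the value $V_v(A_C)$ indicates whether $C$ visits $v$. Thus $R(A_C)=\sum_x\delta_x$, and also $Q(A_C)=\sum_x\theta(x)\delta_x$. Set

$$\Phi_a=Q-\Big(a+\frac12\Big)R+\frac{a^2}{2}V_o.$$

Since $\sum_{i=1}^a(a+\frac12-i)=a^2/2$, we obtain

$$\Phi_a(A_C)=\sum_{x:\ \delta_x\ne\mathbb 1\{\theta(x)\le a\}}\Big|\theta(x)-a-\frac12\Big|.\tag{6}$$

So $\Phi_a$ vanishes on $A_\varnothing$ and on every target of phase $a$. On any cycle, it is at least half the number of steps flipped relative to a line of parameter $a$.

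An irregular assignment uses a pair whose target is always zero, so there are at most $MJD<2MJ^2$ irregular rounds. The horizon contains $2MJ^2$ disjoint blocks of $J$ periods, and one block must be entirely regular. By (5), this block contains a period over which $Q(E^n)$ decreases by at most $2LD\le L^2D$.

Let $E_0,\dots,E_L$ be the errors at the phase boundaries of that period. For nonnegative nondecreasing coefficients $c_a$, summation by parts gives $|\sum_ac_a(X_a-X_{a-1})|\le2c_L\max_a|X_a|$. Using (5),

$$\begin{aligned}
\sum_{a=1}^L\ \sum_{n\text{ in phase }a}\Phi_a(A^n)&=-\sum_{a=1}^L\Phi_a(E_a-E_{a-1})\\
&\le L^2D+(2L+1)\,3LD+L^2D\le9L^2D.
\end{aligned}$$

By (6), the period contains at most $18L^2D$ flips. Some copy therefore contains at most $18L^{3/2}D\le d/\kappa$ flips.

Let $y$ count the realized visits to the vertices of this copy during the period. The targets prescribe the counts $B\xi$, so (5) gives $\|B\xi-y\|_\infty\le2D$. Summing over the $L$ entrance vertices shows that at most $d+2DL\le2d$ paths crossed the copy. Hence $y\in\mathcal Y$, contradicting Lemma 5. ∎

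## C Proof of Theorem 3

Represent each simple cycle of the complete customer–server graph by a matrix $C$ with alternating entries $\pm1$, fixing one of the two signs. A cycle through a given edge is specified by an ordered list of $\ell\ge1$ further customers and an ordered list of $\ell$ further servers. The number $\nu$ of such cycles is the sum in Theorem 3, so we must show that the optimum is $\nu/2$.

**Upper bound.** Maintain coefficients $\lambda_C\in[-\frac12,\frac12]$, initially zero. In round $n$, start from $q=p^n$ and preserve the identity

$$E^{n-1}+p^n-q=\sum_C\lambda_CC.$$

The row and column sums of $q$ are integers. So if $q$ is not integral, its fractional entries contain a cycle $C$. The values of $\epsilon$ with $q+\epsilon C\ge0$ form an interval $[-a,b]$ with $a,b>0$. Moreover $a+b\le1$, because two entries in one row of $q$ sum to at most one.

If $\lambda_C-b\ge-\frac12$, replace $(q,\lambda_C)$ by $(q+bC,\lambda_C-b)$. Otherwise $\lambda_C+a<\frac12$, and we replace it by $(q-aC,\lambda_C+a)$.

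Each move shrinks the support of $q$. The process ends at an assignment within the support of $p^n$, which we execute. Each entry of $E^n$ is then a signed sum of $\nu$ coefficients, so $\|E^n\|_\infty\le\nu/2$.

**Lower bound.** Take a support-respecting rule with finite discrepancy $D$. Let $\mathcal X$ be the closure of the set of error matrices it can produce. This set is compact.

Fix an entry $e$, and orient each of the $\nu$ cycles through it so that $C(e)=1$. Since every $k_j\ge1$, the negative entries of $C$ extend to an assignment $A$. For $0<\epsilon<1$, the only assignments in the support of the target $A+\epsilon C$ are $A$ and $A+C$. This target can be presented after any history. Passing to the closure, every $E\in\mathcal X$ satisfies

$$E+\epsilon C\in\mathcal X\quad\text{or}\quad E-(1-\epsilon)C\in\mathcal X.\tag{7}$$

Choose a matrix $w$ for which the $\nu$ numbers $\langle w,C\rangle$ are distinct, and define

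$$\phi(\lambda)=\max_{E\in\mathcal X}\{\langle w,E\rangle+\lambda E(e)\}.$$

The function $\phi$ is convex, and its slopes lie in $[-D,D]$.

At $\lambda=-\langle w,C\rangle$, the objective is constant in the direction $C$. Take a maximizer $E$ with $E(e)$ as large as possible. Then $E+\epsilon C\notin\mathcal X$, so by (7) the matrix $E-(1-\epsilon)C$ is another maximizer. Both $E(e)$ and $E(e)-(1-\epsilon)$ are therefore subgradients of $\phi$ at this point.

Letting $\epsilon\to0$ shows that the slope of $\phi$ jumps by at least one at each of $\nu$ distinct points. Hence $2D\ge\nu$. ∎
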